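# Individually Fair $k$-means with Fairness Violation 2 in Linear Time for Every Fixed $\alpha>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $k$ centers is $\alpha$-fair if each of the $n$ data points has a center within $\alpha$ times its fair radius, the distance to its $\lceil n/k\rceil$-th nearest point. In arbitrary dimension, the known polynomial-time algorithms that approximate the best $\alpha$-fair $k$-means cost relax this constraint by a factor of at least 3. We show that the factor 3 can be beaten for every $\alpha>1$. For fixed $\alpha\ge1$ and $\varepsilon\in(0,1]$, given a feasible Euclidean instance and its fair radii, our algorithm has fairness violation $\max\{2,(1+\varepsilon)(1+2/\alpha)\}$. It runs in expected time $O(nd\cdot\mathrm{poly}(k))$, and with constant probability its cost is within a factor $O(\alpha^4\varepsilon^{-10})$ of the optimum. Thus the violation is 2 for every fixed $\alpha>2$ and arbitrarily close to 2 for $\alpha=2$. In general finite metrics we obtain violation 2 in expected polynomial time, with cost ratio $O(\log n)$ for fixed $\alpha>2$ and $O(1)$ for fixed $\alpha>4$. In these metrics the value 2 is optimal: any smaller violation is NP-hard to achieve, even with a polynomial cost ratio.

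## Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data points to their nearest centers. A small total can hide very poor service for some individuals. To rule this out, (Jung, Kannan, and Lutz 2020) proposed that each point $p$ should have a center within distance $\alpha\cdot\delta(p)$, where $\delta(p)$ is the radius of the smallest ball around $p$ holding $n/k$ points. They showed that this requirement can always be met for $\alpha=2$. It can be infeasible for every $\alpha<2$ in general metrics, and for every $\alpha<\sqrt2$ already in the plane. So $\alpha\ge2$ is the range in which a fair clustering exists in every metric space.

(Mahabadi and Vakilian 2020) asked for an $\alpha$-fair solution of low cost. A $(\beta,\eta)$-bicriteria approximation returns an $\eta\alpha$-fair solution whose cost is at most $\beta$ times that of the best $\alpha$-fair one. Their local search has $\beta=O(1)$ and $\eta=7$. The LP rounding of (Negahbani and Chakrabarty 2021) has $\eta=8$, and (Vakilian and Yalçıner 2022) reached $\eta=3$ by a reduction to matroid-constrained clustering. Among fast algorithms, (Bateni et al. 2024) obtained $\eta=6$ in near-linear time. Our starting point is (Cui, Feng, and Huang 2026), which gives a $(62,7)$-bicriteria approximation in $O(nd\cdot\mathrm{poly}(k))$ time and asks for linear-time algorithms with smaller violation.

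To our knowledge, 3 is the best violation established in polynomial time without a restriction on the dimension. (Dabas, Khuller, and Maiti 2026) proved that 3 is necessary for constant cost in the related facility location problem with prescribed radii. Their result also refutes the subroutine behind a claimed violation of 2 for $k$-median. The same paper reviews a $(1+\varepsilon,2+\varepsilon)$ guarantee stated by Wu, Feng, and Wang for $k$-median in metrics of fixed doubling dimension.

Three obstacles stand between 3 and 2.

1. The usual approach selects *anchors* so that every point $p$ is within $2\alpha\delta(p)$ of one, and keeps a center in a zone around each anchor. The radius of this zone is the third unit of violation. Moving every center onto its anchor removes it, but can increase the cost by an unbounded factor.
2. One can instead move only a few centers toward badly served points. However, points in different directions may need the same center, and no extra center may be opened.
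3. A center that moves may abandon nearby points with smaller fair radii. Repairs can therefore cascade through many scales.

For the first obstacle, we use the fact that fair radii are defined by population. If $p$ is noticeably farther than $\delta(p)$ from all centers, then $n/k$ points near $p$ already pay $\Omega(\delta(p)^2)$ each. Conversely, relocating a center of that scale costs only $O((n/k)\,\delta(p)^2)$, apart from a constant factor on the total. Each badly served neighborhood can thus pay for a constant number of moves.

For the second, we divide the badly served points into groups of radius about $\sqrt2\,\delta$. At this radius, one packing bound shows both that the neighborhoods paying for the groups have bounded overlap and that a constant number of moves serves a whole group. A weighted hypergraph matching lemma then distributes the centers among the groups.

For the third, we sweep the scales upward. A scale with few potential cascades can be secured cheaply. A scale with many of them contains many pairs of centers that can be merged, and the centers freed in this way serve all remaining groups.

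Our results are as follows, for fixed $\alpha$ and $\varepsilon$ and for feasible instances.

- In $\mathbb R^d$, given the fair radii, we obtain constant cost ratio and violation $\max\{2,(1+\varepsilon)(1+2/\alpha)\}$ in expected time $O(nd\cdot\mathrm{poly}(k))$, independent of the aspect ratio (Theorem 3). For suitable $\varepsilon$, the violation is below 3 when $\alpha>1$ and equals 2 when $\alpha>2$.
- In general finite metrics, we obtain violation 2 with cost ratio $O(\log n)$ when $\alpha>2$, and with constant cost ratio when $\alpha>4$ (Theorem 4).
- In general metrics, violation below 2 is NP-hard for every rational $\alpha\ge1$ (Theorem 5). So the violation in the previous item is optimal.

We obtain no improvement at $\alpha=1$. Our cost constant is much larger than 62, and the degree of $\mathrm{poly}(k)$ is $O(1/\varepsilon)$.

## Preliminaries

Let $P\subseteq\mathbb R^d$ consist of $n>k$ distinct points, and let $\tau=\lceil n/k\rceil$. We write $\rho$ for the distance, $B(x,r)$ for a closed ball, and $\mathrm{cost}(Q,C)=\sum_{q\in Q}\rho^2(q,C)$. Centers may be placed anywhere in the space.

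**Definition 1 (Fair Radius).** For any location $x$, let $\delta(x)$ be the least $r$ with $|B(x,r)\cap P|\ge\tau$. A set $C$ is *$F$-fair* if $\rho(p,C)\le F\delta(p)$ for all $p\in P$.

Note that $\delta(x)>0$ and $\delta(x)\le\rho(x,y)+\delta(y)$ for all $x,y$.

**Definition 2 (Bicriteria Approximation).** Let $\mathrm{OPT}$ be the least cost of an $\alpha$-fair set of at most $k$ centers. A *$(\beta,\eta)$-bicriteria approximation* is an $\eta\alpha$-fair set of at most $k$ centers with cost at most $\beta\cdot\mathrm{OPT}$.

We assume that $\alpha\ge1$ and that an $\alpha$-fair set of at most $k$ centers exists, which is automatic for $\alpha\ge2$. As in (Cui, Feng, and Huang 2026), running times do not include obtaining the values $\delta(p)$, $p\in P$. Brute force computes them in $O(n^2d)$ time. Arithmetic on coordinates has unit cost. Running times treat $\varepsilon\in(0,1]$ as fixed, while cost bounds display the dependence on $\alpha$ and $\varepsilon$. Throughout,
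$$\gamma=\varepsilon/7,\qquad u=1+\gamma,\qquad s=\lceil1/\gamma\rceil,\qquad F=\max\{2\alpha,(1+\varepsilon)(\alpha+2)\}.$$
Then $u^3\le1+\varepsilon\le2$ and $F\le6\alpha$.

We choose anchors by the greedy rule of (Plesník 1987; Jung, Kannan, and Lutz 2020). The *zone* of $p\in P$ is $Z(p)=B(p,\alpha\delta(p))$. While some point is unassigned, take an unassigned point $a$ of least fair radius and add it to the anchor set $A$. Set $\pi(p)=a$ for every unassigned $p$ whose zone meets $Z(a)$, including $a$ itself. For each $p$, fix a *meeting point* $x(p)\in Z(p)\cap Z(\pi(p))$.

**Lemma 1.** *The anchor zones are pairwise disjoint, and $|A|\le k$. Every $p\in P$ satisfies $\delta(\pi(p))\le\delta(p)$ and*
$$\rho(p,\pi(p))\le\alpha\delta(p)+\alpha\delta(\pi(p))\le2\alpha\delta(p).$$
*Any set that meets every anchor zone is $3\alpha$-fair. The construction takes $O(ndk)$ time.*

*Proof.* Disjointness and $\delta(\pi(p))\le\delta(p)$ follow from the greedy rule. Each zone contains at least $n/k$ data points, so $|A|\le k$. The distance bounds are triangle inequalities. Each anchor requires one pass over $P$, and $x(p)$ can be taken on the segment from $p$ to $\pi(p)$. ∎

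The next lemma bounds the price of giving up a center, however many points it serves.

**Lemma 2 (Relocation).** *Let $C$ be any center set, and let $C'$ be $f$-fair with $f\ge1$. Then*
$$\mathrm{cost}(P,C')\le4f^2\,\mathrm{cost}(P,C)+2f^2\,\tau\sum_{c\in C\setminus C'}\delta(c)^2 .$$

*Proof.* Partition $P$ by nearest center in $C$, and let $Q$ be the cluster of $c$. If $c\in C'$, the cost of $Q$ does not increase. Suppose $c\notin C'$. Fewer than $\tau$ data points are at distance less than $\delta(c)$ from $c$, so $|Q|\,\delta(c)^2\le\mathrm{cost}(Q,c)+\tau\delta(c)^2$. Hence
$$\mathrm{cost}(Q,C')\le f^2\sum_{q\in Q}\delta(q)^2\le2f^2\big(\mathrm{cost}(Q,c)+|Q|\,\delta(c)^2\big)\le4f^2\mathrm{cost}(Q,c)+2f^2\tau\delta(c)^2 .$$
Summing over the clusters proves the lemma. ∎

We also need a classical packing bound (Rankin 1955).

**Lemma 3.** *A Euclidean ball of radius $R$ contains at most $s$ points with pairwise distances greater than $\sqrt2\,uR$.*

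*Proof.* Let $p_1,\dots,p_N$ be such points, with $N\ge2$, and let $o$ be the center of the ball. Then
$$N(N-1)u^2R^2<\sum_{i<j}\rho^2(p_i,p_j)\le N\sum_i\rho^2(p_i,o)\le N^2R^2 .$$
So $(N-1)(u^2-1)<1$, and $N<1+1/(2\gamma)\le s$. ∎

## Multi-Swap Repair Algorithm

This section turns a suitable initial solution into an $F$-fair one by a single simultaneous swap of many centers. The initial solution is constructed in the next section.

**Definition 3 (Centered Solution).** The *inner zone* of an anchor $a$ is $B(a,\min\{\alpha,u\}\,\delta(a))$. A set $S$ of at most $k$ centers is *centered* if it contains a designated center $c_a$ in the inner zone of each anchor $a$.

The designated centers are distinct by Lemma 1. Fix a centered solution $S$. Only its designated centers will be changed.

**Levels.** Call $p\in P$ *critical* if $\delta(p)<7\delta(\pi(p))$. All anchors are critical. It suffices to serve the critical points. Indeed, if $p$ is not critical and $a=\pi(p)$ has a center within $F\delta(a)$, then $p$ has a center within
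$$\alpha\delta(p)+\alpha\delta(a)+6\alpha\delta(a)\le2\alpha\delta(p).\tag{1}$$

Let $t_1$ be the least fair radius of a critical point, and let $t_{j+1}$ be the least such radius that is at least $ut_j$. A critical point has *level* $\ell(p)=j$ if $t_j\le\delta(p)<ut_j$. The critical radii lie in the intervals $[\delta(a),7\delta(a))$, $a\in A$, so there are $J=O(k/\gamma)$ levels. For critical points $p$ and $q$,
$$\ell(\pi(p))\le\ell(p),\qquad\ell(q)\le\ell(p)\ \Rightarrow\ \delta(q)\le u\delta(p).\tag{2}$$
Since the $t_j$ grow geometrically, for every $i$ we have
$$\sum_{j\le i}t_j^2\le\frac{t_i^2}{1-u^{-2}}\le\frac{2t_i^2}{\gamma}.\tag{3}$$

**Definition 4 (Exposed and Fragile Points).** A critical point $p$ is *exposed* if $\rho(p,S)>u\delta(p)$. For every other critical point, fix a nearest center in $S$. If this center is $c_b$ for an anchor $b$, call $h(p)=b$ the *host* of $p$. The point $p$ is *fragile* if it has a host and $\ell(h(p))>\ell(p)$.

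Exposed points may be served too poorly by $S$. Fragile points are served well, but by a center that may move a long way relative to their fair radii.

**Groups.** At each level $j$ we form two kinds of groups.

- Choose greedily a maximal set of exposed level-$j$ points with pairwise distances greater than $\sqrt2u^2t_j$, and call them *hubs*. Assign each exposed level-$j$ point to a hub within distance $\sqrt2u^2t_j$. The points assigned to one hub form a *hub group*.
- For each anchor $b$, the fragile level-$j$ points with host $b$ form the *host group* $G(b,j)$. They lie within $u^2t_j$ of $c_b$.

A level-$j$ group $G$ has weight $w(G)=t_j^2$, and an anchor $a$ has weight $w(a)=\delta(a)^2$. The weight of a collection is the sum of its weights. Let $m_j$ be the number of level-$j$ hubs, and put
$$m_{\ge j}=\sum_{i\ge j}m_i,\qquad W=\sum_jm_jt_j^2 .$$
The quantity $W$ is the budget for all repairs.

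**Lemma 4 (Budget).** *We have $m_j\le sk$ for every $j$, and $\tau W\le2s\gamma^{-3}\,\mathrm{cost}(P,S)$.*

*Proof.* For a level-$j$ hub $z$, the ball $B(z,\delta(z))$ has radius less than $ut_j$ and contains at least $\tau$ data points. By Lemma 3 with $R=ut_j$, a point $v\in P$ lies in at most $s$ of these balls per level. Thus $m_j\tau\le sn$, which gives the first claim.

If $v\in B(z,\delta(z))$, then $\rho(v,S)>u\delta(z)-\delta(z)\ge\gamma t_j$, because $z$ is exposed. By (3),
$$\tau W\le\sum_{v\in P}\ s\sum_{j:\ t_j<\rho(v,S)/\gamma}t_j^2\ \le\ 2s\gamma^{-3}\sum_{v\in P}\rho^2(v,S).\qquad∎$$

**Pins and teams.** There are two ways to serve a point $p$ with the center of its anchor $a=\pi(p)$. We may *pin* $a$, that is, move $c_a$ to $a$. This serves all of $\pi^{-1}(a)$. Or we may *shift* $c_a$ to $x(p)$. This serves the points of the same level near $p$, whatever their anchors are.

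**Definition 5 (Team).** A *team* of a level-$j$ group $G$ is a set $K\subseteq G$ whose points have distinct anchors and pairwise distances greater than $2u^3t_j$. Its *support* is $\pi(K)$.

Every level-$j$ group lies in a ball of radius $\sqrt2u^2t_j$. So by Lemma 3, a team has at most $s$ points.

Enumerating all teams would take too long. The algorithm instead keeps for each group a *pool* of teams with distinct supports, initially $\{\emptyset\}$. A pool has at most $(k+1)^s$ members. Given a set $T$ of pinned anchors, a team in the pool is *available* if its support avoids $T$. The *rank* of a group is the largest size of an available team, and available teams of that size are *top teams*.

The next lemma either gives the groups disjoint top teams or lowers some ranks at an affordable price. It is a weighted relative, with a weaker constant, of the hypergraph matching criterion of (Haxell 1995), which was made algorithmic by (Annamalai 2016). Its rounding step is the standard local lemma argument for independent transversals (Alon 1988).

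**Lemma 5 (Select or Pin).** *Given a collection $\mathcal G$ of groups, their pools, and $T\subseteq A$, one of the following can be found in expected time polynomial in $k$ and the total size of the pools.*

- *(a) Top teams $K_G^1,K_G^2,K_G^3$ for each $G\in\mathcal G$, such that all $3|\mathcal G|$ supports are pairwise disjoint. Teams may be empty.*
- *(b) A nonempty $\mathcal B\subseteq\mathcal G$ and a set $U\subseteq A$ with $w(U)\le48s^2w(\mathcal B)$, such that $U$ meets the support of every top team of every group in $\mathcal B$. Moreover, $U$ is contained in the union of these supports.*

*Proof.* Let $\lambda=1/(24s)$. Consider the linear system with a variable $\xi_{G,K}\ge0$ for each $G\in\mathcal G$ and each top team $K$ of $G$:
$$\sum_K\xi_{G,K}=1\quad(G\in\mathcal G),\qquad\sum_{(G,K):\,a\in\pi(K)}\xi_{G,K}\le\lambda\quad(a\in A).$$

*Suppose the system is feasible.* Draw each $K_G^i$ independently from the distribution $\xi_{G,\cdot}$. A bad event says that two given draws equal two given teams whose supports intersect. We ignore events of probability zero. The bad events involving one draw have total probability at most $s\cdot3\lambda=1/8$. Hence the bad events sharing a draw with a given bad event $E$ have total probability at most $1/4$. With $\mu(E)=2\Pr[E]$, we get
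$$\Pr[E]\le\mu(E)\prod_{E'}(1-\mu(E')),$$
where $E'$ ranges over the other bad events that share a draw with $E$. Under this condition, the algorithm of (Moser and Tardos 2010) avoids all bad events after an expected number of at most $\sum_E\mu(E)/(1-\mu(E))=O(|\mathcal G|)$ resamplings. This gives (a).

*Suppose the system is infeasible.* Linear programming duality gives $y\in\mathbb R_{\ge0}^A$ with
$$\sum_{G}\min_K\sum_{a\in\pi(K)}y_a>\lambda\sum_ay_a .$$
Put $y'_a=y_a/w(a)$ and $z_G=\min_K\max_{a\in\pi(K)}y'_a$, where an empty maximum is 0. An anchor in the support of a team of $G$ has $w(a)\le u^2w(G)\le2w(G)$. So the team attaining $z_G$ has $\sum_{a\in\pi(K)}y_a\le2s\,w(G)z_G$, and therefore
$$2s\sum_Gw(G)z_G>\lambda\sum_aw(a)y'_a .$$

For $\theta>0$, let $\mathcal B_\theta=\{G:z_G\ge\theta\}$ and $U_\theta=\{a:y'_a\ge\theta\}$. The two sums above are the integrals of $w(\mathcal B_\theta)$ and $w(U_\theta)$ over $\theta>0$. Hence some $\theta$ has $2s\,w(\mathcal B_\theta)>\lambda w(U_\theta)$, and we find one by trying the positive values of $z_G$ and $y'_a$. Then $\mathcal B_\theta\ne\emptyset$ and $w(U_\theta)\le48s^2w(\mathcal B_\theta)$. By the definition of $z_G$, the set $U_\theta$ meets all the required supports. Removing from it the anchors outside these supports gives (b). ∎

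**The sweep.** A fragile point $q$ of level $j$ defines an edge $(\pi(q),h(q))$, and we call $q$ a *witness* of this edge. The level-$j$ edges form a bipartite graph, because $\ell(\pi(q))\le j<\ell(h(q))$. Algorithm 1 goes up the levels until one of these graphs has a large matching.

---

**Algorithm 1: Multi-Swap Repair**

**Input:** $P$, the fair radii, the anchors, and a centered solution $S$.
**Output:** An $F$-fair set $C$ of at most $k$ centers.

1. Compute the levels, groups and edges. Set every pool to $\{\emptyset\}$.
2. Start a *pass*: set $T\leftarrow\emptyset$ and $\mathcal G\leftarrow\emptyset$.
3. **For** $j=1,\dots,J+1$:
   - (i) Apply Lemma 5 to $\mathcal G$ and $T$. While the outcome is (b), add $U$ to $T$ and apply it again. Let $K_G^i$ be the teams of the final outcome (a).
   - (ii) Let $M$ be a maximal matching among the level-$j$ edges $(a,b)$ with $a\notin T$.
   - (iii) If $|M|\ge3m_{\ge j}$, set $j^*\leftarrow j$ and go to Step 4.
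   - (iv) For each $(a,b)\in M$, add $a$ to $T$ and add $G(b,j)$ to $\mathcal G$. Add all level-$j$ hub groups to $\mathcal G$.
4. Choose $i\in\{1,2,3\}$ and $M'\subseteq M$ with $|M'|=m_{\ge j^*}$, such that no edge $(a,b)\in M'$ has $a$ in the support of a team $K_G^{i'}$ with $i'\ne i$. Call the teams with $i'\ne i$ *kept*.
5. Look for a group $G\in\mathcal G$ and a point $p\in G$ with $\pi(p)\notin T$ that is farther than $2u^3t_{\ell(p)}$ from every point in the two kept teams of $G$. If they exist, take a kept team $K$ of $G$ with $\pi(p)\notin\pi(K)$, add $K\cup\{p\}$ to the pool of $G$, and go to Step 2.
6. Obtain $C$ from $S$ by the following changes, and **return** it.
   - *Pin:* for each $a\in T$, move $c_a$ to $a$.
   - *Shift:* for each point $p$ of a kept team, move $c_{\pi(p)}$ to $x(p)$.
   - *Merge:* for each $(a,b)\in M'$, take a level-$j^*$ witness $q$, move $c_a$ to $x(q)$, and delete $c_b$.
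   - *Open:* add a center at every hub of level at least $j^*$.

---

**Lemma 6.** *Algorithm 1 is well defined, runs in expected time $O(nd\cdot\mathrm{poly}(k))$, and returns at most $k$ centers. If $c_a$ is moved, then $\ell(a)\le j^*$ and its new position is in $Z(a)$. If $c_b$ is deleted, then $\ell(b)>j^*$.*

*Proof.* Within a pass the pools are fixed and $T$ only grows, so ranks never increase. Outcome (b) strictly lowers the rank of every group in $\mathcal B$. Hence
$$\text{in one pass, each group belongs to }\mathcal B\text{ at most }s\text{ times.}\tag{4}$$
In particular, Step 3(i) terminates. The test in Step 3(iii) succeeds at $j=J+1$ at the latest, where $m_{\ge j}=0$.

In Step 4, each anchor lies in the support of at most one selected team. So each edge of $M$ is admissible for at least one choice of $i$, and some $i$ admits at least $|M|/3\ge m_{\ge j^*}$ edges.

In Step 5, the two kept teams of $G$ have disjoint supports, so $K$ exists. The set $K\cup\{p\}$ is a team whose support avoids $T$, and it is larger than a top team. Its support is therefore new to the pool. By Lemma 4 there are at most $J(s+1)k$ groups, so there are at most $1+J(s+1)k(k+1)^s$ passes. Each pass takes expected $\mathrm{poly}(k)$ time, plus $O(nds)$ time for Step 5. Step 1 takes $O(nd\cdot\mathrm{poly}(k))$ time.

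The anchors whose centers are pinned, shifted, or moved by a merge are all distinct, by availability, disjointness of supports, and Steps 3(ii) and 4. Each of them equals $\pi(p)$ for a point $p$ of level at most $j^*$, so it has level at most $j^*$ by (2). Its center moves to a point of its zone. The anchors of the deleted centers are distinct and have level greater than $j^*$. So the instructions in Step 6 do not conflict. Finally, $m_{\ge j^*}$ centers are deleted and at most that many are opened. ∎

**Lemma 7 (Fairness).** *The output $C$ is $F$-fair.*

*Proof.* By (1), it suffices to consider a critical point $p$. Let $j=\ell(p)$. We begin with two observations.

- If $\pi(p)\in T$, then $\rho(p,C)\le2\alpha\delta(p)$ by Lemma 1.
- If $\pi(p)\notin T$ and $p$ belongs to a group in $\mathcal G$, then by Step 5 a kept team of that group has a point $p'$ within $2u^3t_j$ of $p$. Since $x(p')\in C$, we get $\rho(p,C)\le2u^3t_j+\alpha ut_j\le u^3(\alpha+2)\delta(p)$.

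So $p$ is served within $F\delta(p)$ whenever its anchor is pinned or its group is in $\mathcal G$.

*Case 1: $p$ is exposed.* If $j<j^*$, its hub group is in $\mathcal G$. Otherwise its hub is a center, at distance at most $\sqrt2u^2t_j\le F\delta(p)$.

*Case 2: $p$ is fragile and $j<j^*$.* Consider iteration $j$ of the last pass. Either $\pi(p)\in T$ at Step 3(ii), or by maximality the edge $(\pi(p),h(p))$ shares an endpoint with an edge of that iteration's matching. In the latter case, Step 3(iv) pins $\pi(p)$ or adds $G(h(p),j)$ to $\mathcal G$.

*Case 3: $p$ is not exposed, and either $p$ is not fragile or $j\ge j^*$.* The nearest center fixed for $p$ is within $u\delta(p)$, so we are done if it is unchanged. Otherwise it is $c_b$ with $b=h(p)$, and the case assumption says that
$$j\ge\min\{\ell(b),j^*\}.$$

If $c_b$ is moved, then $\ell(b)\le j^*$, and so $\ell(b)\le j$. The old position is within $u\delta(b)$ of $b$, and the new one is within $\alpha\delta(b)$ of $b$. By (2),
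$$\rho(p,C)\le u\delta(p)+(u+\alpha)\delta(b)\le u^2(\alpha+2)\delta(p).$$

If $c_b$ is deleted, then $\ell(b)>j^*$, and so $j\ge j^*$. Let $q$ be the witness used in this merge. It has level $j^*$, it is within $u\delta(q)$ of $c_b$, and it is within $\alpha\delta(q)$ of $x(q)\in C$. By (2),
$$\rho(p,C)\le u\delta(p)+(u+\alpha)\delta(q)\le u^2(\alpha+2)\delta(p).\qquad∎$$

**Lemma 8 (Total Movement).** *The output satisfies $\sum_{c\in S\setminus C}\delta(c)^2=O(\gamma^{-4}W)$.*

*Proof.* Let $W'=\sum_jm_{\ge j}t_j^2$. Exchanging the order of summation and using (3) gives $W\le W'\le2W/\gamma$.

Consider the last pass. In each iteration $j<j^*$, the matching has fewer than $3m_{\ge j}$ edges. Hence $w(\mathcal G)\le W+3W'\le4W'$. An anchor of level at most $j$ has weight at most $2t_j^2$. The anchors whose centers move therefore have the following total weights:

- those pinned in Step 3(iv): at most $6W'$;
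- those pinned in Step 3(i): at most $48s^3w(\mathcal G)$, by Lemma 5 and (4);
- those shifted: at most $4s\,w(\mathcal G)$, since each group has two kept teams of size at most $s$;
- those moved by a merge: at most $2W'$.

These add up to $O(s^3W')$. Each moved center has $\delta(c_a)\le\rho(c_a,a)+\delta(a)\le3\delta(a)$.

A deleted center with witness $q$ has $\delta(c_b)\le\rho(c_b,q)+\delta(q)\le3ut_{j^*}$. There are $m_{\ge j^*}$ such centers, so they contribute $O(W')$. The total is $O(s^3W')=O(\gamma^{-4}W)$. ∎

**Theorem 1.** *Given a centered solution $S$ in $\mathbb R^d$, Algorithm 1 computes in expected time $O(nd\cdot\mathrm{poly}(k))$ an $F$-fair set $C$ of at most $k$ centers with $\mathrm{cost}(P,C)=O(\alpha^2\varepsilon^{-8})\,\mathrm{cost}(P,S)$.*

*Proof.* Lemmas 6 and 7 give everything but the cost. By Lemmas 4 and 8, $\tau\sum_{c\in S\setminus C}\delta(c)^2=O(\gamma^{-8})\,\mathrm{cost}(P,S)$. Now apply Lemma 2 with $f=F\le6\alpha$. ∎

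## Centered Initialization in Linear Time

An optimal solution need only meet the anchor zones, which have radius $\alpha\delta(a)$. We first show that meeting the smaller inner zones costs only a constant factor more.

**Lemma 9.** *There is a centered solution of cost $O(\alpha^2\gamma^{-2})\,\mathrm{OPT}$.*

*Proof.* Let $C^*$ be optimal, and let $c_a^*$ be a center of $C^*$ nearest to the anchor $a$. Since $c_a^*\in Z(a)$, these centers are distinct. Let $D$ be the set of anchors $a$ for which $c_a^*$ is outside the inner zone of $a$. Replace $c_a^*$ by $a$ for each $a\in D$. The resulting set $C'$ is centered, and hence $3\alpha$-fair by Lemma 1.

Let $a\in D$ and $r=\rho(a,c_a^*)$. Since $\min\{\alpha,u\}\delta(a)<r\le\alpha\delta(a)$, we have $r>u\delta(a)$. Every $v\in B(a,\delta(a))$ therefore satisfies
$$\rho(v,C^*)\ge r-\delta(a)\ge\tfrac\gamma3\big(r+\delta(a)\big)\ge\tfrac\gamma3\,\delta(c_a^*).$$
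The balls $B(a,\delta(a))$ are disjoint and contain at least $\tau$ data points each. So $\tau\sum_{a\in D}\delta(c_a^*)^2\le9\gamma^{-2}\mathrm{OPT}$, and Lemma 2 completes the proof. ∎

To find such a solution quickly, we follow the compression idea of (Cui, Feng, and Huang 2026), with additional candidate centers in the inner zones. We use two published results.

**Lemma 10 (Aggarwal, Deshpande, and Kannan 2009).** *In $O(ndk)$ time one can sample $P_0\subseteq P$ of size $O(k)$ such that, with probability at least $0.03$, $\mathrm{cost}(P,P_0)$ is at most 20 times the unconstrained optimal $k$-means cost.*

**Lemma 11 (Vakilian and Yalçıner 2022).** *Consider weighted clients and candidate centers in a finite metric, with a matroid on the candidates. In polynomial time one can find an independent set whose weighted sum of squared distances is at most 256 times the minimum over all independent sets.*

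**Theorem 2.** *In $O(nd\cdot\mathrm{poly}(k))$ time one can compute a centered solution that, with probability at least $0.9$, has cost $O(\alpha^2\varepsilon^{-2})\,\mathrm{OPT}$.*

*Proof.* Repeat Lemma 10 a constant number of times and keep the best sample. With probability at least $0.9$, $\mathrm{cost}(P,P_0)\le20\,\mathrm{OPT}$. Assign each data point to a nearest point of $P_0$. Give each $v\in P_0$ a weight equal to the number of points assigned to it, and write $\mathrm{cost}_0$ for the weighted cost on $P_0$. For every center set $C$,
$$\mathrm{cost}_0(C)\le2\,\mathrm{cost}(P,P_0)+2\,\mathrm{cost}(P,C),\qquad\mathrm{cost}(P,C)\le2\,\mathrm{cost}(P,P_0)+2\,\mathrm{cost}_0(C).\tag{5}$$

For $v\in P_0$ and $a\in A$, let $v_a$ be the point of the inner zone of $a$ nearest to $v$. Let $Y$ consist of $P_0$ and all the points $v_a$, so $|Y|=O(k^2)$. Call $I\subseteq Y$ independent if $|I|$ plus the number of inner zones missed by $I$ is at most $k$. This is a matroid: it is the union of the partition matroid allowing one point per inner zone and the uniform matroid of rank $k-|A|$. An independent set becomes a centered solution when we add the anchors of the zones it misses.

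Let $C'$ be the solution from Lemma 9. For $c\in C'$, let $v$ be a point of $P_0$ nearest to $c$. Replace $c$ by $v_a$ if $c$ is the designated center of $a$, and by $v$ otherwise. The result is independent, and $c$ moves by at most $2\rho(c,P_0)$. So the distance from each point of $P_0$ to the solution grows by a factor of at most 3. The weighted optimum $\mathrm{OPT}_0$ is thus at most $9\,\mathrm{cost}_0(C')$. By (5), any constant-factor approximation of $\mathrm{OPT}_0$ has the claimed cost.

It remains to apply Lemma 11 without a dependence on the aspect ratio. For each positive distance $R$ between points of $Y$, run it on the integer metric $\min\{\lceil n\rho/R\rceil,100n^2\}$, and keep the result of least true cost. (If $|Y|=1$, the problem is trivial.) If $\mathrm{OPT}_0=0$, every run is optimal. Otherwise, consider the run in which $R$ is the largest connection distance of a weighted optimum. Then $R^2\le\mathrm{OPT}_0\le nR^2$, so the rounded optimum is at most
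$$2(n/R)^2\mathrm{OPT}_0+2n\le4(n/R)^2\mathrm{OPT}_0\le4n^3 .$$
The output of this run has rounded cost at most $1024n^3$, so it uses no truncated distance. Its true cost is therefore at most $1024\,\mathrm{OPT}_0$. Each run takes $\mathrm{poly}(k,\log n)=O(n\cdot\mathrm{poly}(k))$ time. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3.** *Fix $\alpha\ge1$ and $\varepsilon\in(0,1]$. Given a feasible instance in $\mathbb R^d$ and its fair radii, one can compute in expected time $O(nd\cdot\mathrm{poly}(k))$ a set of at most $k$ centers that*

1. *is always $\max\{2\alpha,(1+\varepsilon)(\alpha+2)\}$-fair, and*
2. *has cost $O(\alpha^4\varepsilon^{-10})\,\mathrm{OPT}$ with probability at least $0.9$.*

*In particular, for every fixed $\alpha>2$, the choice $\varepsilon=(\alpha-2)/(\alpha+2)$ gives an $(O(1),2)$-bicriteria approximation with probability at least $0.9$.*

## General Metrics and Optimality

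Now let $P$ lie in an explicitly given finite metric space $X$. Centers, balls and meeting points are taken in $X$.

**Theorem 4.** *Fix $\alpha\ge2$ and $\varepsilon\in(0,1]$. In any finite metric, each of the following can be computed in expected polynomial time, using at most $k$ centers:*

1. *a $\max\{2\alpha,(1+\varepsilon)(\alpha+2)\}$-fair solution of cost $O(\alpha^4\varepsilon^{-10}\log n)\,\mathrm{OPT}$;*
2. *a $\max\{2\alpha,(1+\varepsilon)(\alpha+4)\}$-fair solution of cost $O(\alpha^4\varepsilon^{-10})\,\mathrm{OPT}$.*

*Thus violation 2 is achievable with cost ratio $O(\log n)$ for fixed $\alpha>2$, and with constant cost ratio for fixed $\alpha>4$.*

*Proof.* Meeting points and the points $v_a$ can be found by scanning $X$, and the proof of Theorem 2 applies with $P_0=P$. Apart from running times, the repair algorithm used Euclidean geometry only through Lemma 3, to bound the sizes of teams and to prove Lemma 4. We change the hubs so that these two facts have other proofs.

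(1) Sample each data point independently with probability $\min\{1,3\ln n/\tau\}$. With probability at least $1-n^{-2}\ge3/4$, every ball $B(p,\delta(p))$ contains a sampled point. Assign each exposed level-$j$ point $p$ to a sampled point in $B(p,\delta(p))$, and let the points so used be the level-$j$ hubs.

Each exposed level-$j$ point is within $ut_j$ of its hub. Every level-$j$ group has diameter at most $2u^2t_j$, so teams have at most one point. A point $v$ can be a level-$j$ hub only if it is sampled and $\rho(v,S)>\gamma t_j$. By (3),
$$\tau W\le2\tau\gamma^{-3}\sum_{v\text{ sampled}}\rho^2(v,S).$$
The right side has expectation at most $6\gamma^{-3}\ln n\cdot\mathrm{cost}(P,S)$. We resample until all balls are hit and the right side is at most twice this value. Each attempt succeeds with probability at least $1/4$. The resulting bound replaces Lemma 4, and the rest of the analysis is unchanged.

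(2) Choose the hubs greedily with $2ut_j$ in place of $\sqrt2u^2t_j$. The balls $B(z,\delta(z))$ around the hubs of one level are then disjoint, so Lemma 4 holds. Every level-$j$ group has diameter at most $4ut_j$. Replace the threshold $2u^3t_j$ by $4ut_j$ in Definition 5 and Step 5, so that teams again have at most one point.

In Lemma 7, a shift now serves $p$ within $u(\alpha+4)\delta(p)$, and an opened hub serves it within $2u\delta(p)$. The new fairness bound is at most $6\alpha$ because $\alpha\ge2$, so (1) remains valid. Nothing else changes. ∎

Although 2-fair solutions always exist, the violation 2 cannot be improved once the cost matters. We adapt the reduction for $k$-center of (Hsu and Nemhauser 1979).

**Theorem 5.** *Fix a rational $\alpha\ge1$ and constants $\eta<2$ and $c\ge0$. Computing an $(n^c,\eta)$-bicriteria approximation on feasible instances in finite metrics is NP-hard, even when $X=P$.*

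*Proof.* Take an instance of Dominating Set with $N$ vertices and budget $\kappa$, where $1\le\kappa<N$. Represent each vertex by two twin points at distance 1. Points of different vertices are at distance $\alpha$ if the vertices are adjacent, and at distance $2\alpha$ otherwise. Add $2N$ outliers, each at distance $L$ from all other points, so that $n=4N$. Here $L\ge2\alpha$ is a polynomially bounded integer with $L^2>2N\alpha^2n^c$. These distances form a metric. Set $k=2N+\kappa$. Then $\tau=2$, and every twin has fair radius 1.

Suppose a dominating set of size $\kappa$ exists. One twin of each of its vertices, together with all the outliers, is an $\alpha$-fair solution of cost at most $2N\alpha^2$. An $(n^c,\eta)$-bicriteria approximation then costs less than $L^2$, so it contains all the outliers. It has at most $\kappa$ further centers, and every twin is at distance less than $2\alpha$ from one of them. The vertices of these centers form a dominating set. We can thus decide Dominating Set by running the algorithm for its polynomial time bound and checking the output. ∎

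## Conclusion

We have shown that for every fixed $\alpha>2$, individually fair Euclidean $k$-means with given radii admits constant cost ratio and fairness violation 2 in expected time linear in the size of the data. In general metrics, 2 is exactly the threshold violation, for logarithmic cost ratio when $\alpha>2$ and for constant cost ratio when $\alpha>4$. The proofs rely on the population behind each fair radius, which both pays for repairs and limits their price.

Several questions remain open. We do not determine the best violation for $1\le\alpha<2$, or whether the logarithmic factor is needed in general metrics for $2\le\alpha<4$. Our hardness result does not cover Euclidean space, where the approximability of even $k$-center is unresolved (Blank et al. 2026). Finally, the results are theoretical, and the cost constant and the exponent of $k$ would have to be reduced for practical use.

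## References

- Aggarwal, A.; Deshpande, A.; and Kannan, R. 2009. Adaptive sampling for $k$-means clustering. In *APPROX-RANDOM*, 15–28.
- Alon, N. 1988. The linear arboricity of graphs. *Israel Journal of Mathematics*, 62: 311–325.
- Annamalai, C. 2016. Finding perfect matchings in bipartite hypergraphs. In *SODA*. arXiv:1509.07007.
- Bateni, M.; Cohen-Addad, V.; Epasto, A.; and Lattanzi, S. 2024. A scalable algorithm for individually fair $k$-means clustering. In *AISTATS*, 3151–3159.
- Blank, L.; Bringmann, K.; Chalermsook, P.; Karthik C. S.; Kolbe, B.; Le, H.; and van Wordragen, G. 2026. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265.
- Cui, B.; Feng, Q.; and Huang, J. 2026. Linear time algorithms for individually fair $k$-means via multi-swap local search. In *AAAI*.
- Dabas, R.; Khuller, S.; and Maiti, M. 2026. Individually fair facility location. arXiv:2611.16138.
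- Haxell, P. E. 1995. A condition for matchability in hypergraphs. *Graphs and Combinatorics*, 11: 245–248.
- Hsu, W.-L.; and Nemhauser, G. L. 1979. Easy and hard bottleneck location problems. *Discrete Applied Mathematics*, 1: 209–215.
- Jung, C.; Kannan, S.; and Lutz, N. 2020. Service in your neighborhood: Fairness in center location. In *FORC*.
- Mahabadi, S.; and Vakilian, A. 2020. Individual fairness for $k$-clustering. In *ICML*, 6586–6596.
- Moser, R. A.; and Tardos, G. 2010. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2).
- Negahbani, M.; and Chakrabarty, D. 2021. Better algorithms for individually fair $k$-clustering. In *NeurIPS*, 13340–13351.
- Plesník, J. 1987. A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics*, 17: 263–268.
- Rankin, R. A. 1955. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2: 139–144.
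- Vakilian, A.; and Yalçıner, M. 2022. Improved approximation algorithms for individually fair clustering. In *AISTATS*, 8758–8779.
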